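\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Least Favourable Null Distributions for Direct Effect Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct effect analysis learns a representation of a multivariate response by maximising a conditional independence statistic over projections. When the noise depends on the conditioning set, the statistic has to be studentised, and the null distribution of its maximum depends on the whole covariance of a $p\times d$ random matrix. We determine the worst case. For a complex Gaussian matrix with \emph{any} covariance, we prove that the studentised largest root is stochastically dominated by the largest eigenvalue of a white Wishart matrix. This holds in every dimension and extends to any number of components. For real data the analogous statement is false. As the response dimension grows, the least favourable law is that of the largest eigenvalue of the Gaussian \emph{unitary} ensemble, where the classical theory has the orthogonal one. The resulting critical values are asymptotically valid uniformly over all sample sizes and all sign-symmetric residuals, without moment assumptions, and they cannot be lowered. The classical critical values can have a level tending to one. The proof counts polynomials of low degree along every low-rank direction, and the extremal model is last passage percolation.
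\end{abstract}

\section{Introduction}

Outcomes in science are often images, fields or long vectors of measurements. A low-dimensional representation makes it possible to see what a treatment does to such an outcome. Since the representation is chosen because it shows a large effect, one also needs to know how large an effect the search would produce by chance.

\citet{durand} proposed to learn the representation by maximising a conditional independence test (CIT) statistic over projections of the response, and to test for a direct effect with the maximum. They calibrate this test for a scalar treatment in a linear Gaussian model. With several treatments the corresponding maximum is the largest root of \citet{roy}. Both calibrations assume that the noise covariance is the same for all values of the conditioning set. This fails when, for instance, the state of the atmosphere changes the variability of temperature as well as its mean.

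For one fixed projection the remedy is to studentise, as in the generalised covariance measure (GCM) of \citet{shah}. \citet{durand} discuss maximising the GCM but do not pursue it, and they name other statistics and non-additive effects as directions for further work. After maximisation, however, studentising no longer removes the nuisance parameter. With $p$ treatments and $d$ responses, the null law depends on a $pd\times pd$ covariance matrix. We ask for the smallest critical value that is valid for all such matrices.

For complex Gaussian data the answer is exactly the classical Wishart critical value, in every dimension (Theorem~\ref{thm:complex}). For real data and large $d$ it is
\[
d+\sqrt{2d}\,\big(x_\alpha+o(1)\big),
\]
where $x_\alpha$ is the upper $\alpha$-quantile of the largest eigenvalue of a $p\times p$ matrix from the Gaussian unitary ensemble (GUE) (Theorem~\ref{thm:real}). If $p$ also grows, slowly, the classical threshold $d+2\sqrt{pd}$ has to be raised to $d+2\sqrt{2pd}$. For real data with $d$ fixed we do not obtain the exact answer, and we give explicit upper and lower bounds instead.

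\section{Preliminary}

Let $X\in\R^p$ be the treatment, $Y\in\R^d$ the response and $Z$ the conditioning set. The null hypothesis is $H_0: X\indep Y\mid Z$. The number of components is $q$, and $1\le q\le p\le d$ throughout. We write $\langle\mb A,\mb M\rangle=\sum_{jk}A_{jk}\overline{M_{jk}}$ and set $0/0=0$. The relation $U\preceq U'$ means that $P(U>t)\le P(U'>t)$ for all $t$. Complex Gaussian variables are circularly symmetric, and a standard one has $\E|g|^2=1$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $C$ denotes absolute constants.

For a centred $p\times d$ Gaussian matrix $\mb G$, real or complex, define
\begin{equation}\label{eq:Lambda}
\Lambda_q(\mb G)=\sup_{\rank\mb M\le q}\ \frac{|\langle\mb G,\mb M\rangle|^2}{\E|\langle\mb G,\mb M\rangle|^2},
\end{equation}
where $\mb M$ has entries in the same field as $\mb G$. We call $\Lambda_1$ the \emph{studentised largest root}. The covariance is \emph{separable} if $\mb G=\mb S\mb g\mb T$, with $\mb S,\mb T$ invertible and $\mb g$ a matrix of independent standard entries. In that case $\Lambda_q(\mb G)$ is the sum of the $q$ largest eigenvalues of $\mb g\mb g^*$, by the Eckart--Young theorem.

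We use three reference variables.
\begin{itemize}
\item $L_q=L_q^{p,d}$ is the sum of the $q$ largest eigenvalues of $\mb g\mb g^*$, for a standard \emph{complex} $p\times d$ matrix $\mb g$.
\item $S_q$ is the sum of the $q$ largest eigenvalues of a $p\times p$ GUE matrix, with density proportional to $e^{-\tr\mb H^2/2}$. As $p\to\infty$, $p^{1/6}(S_1-2\sqrt p)$ has the limiting distribution function $F_2$ of \citet{tw}.
\item $\Pi_q$ is a last passage time. A \emph{path} goes from $(1,1)$ to $(p,d)$, raising one coordinate by one at each step. For a standard \emph{real} matrix $\mb g$, $\Pi_q$ is the largest sum of the $g_{jk}^2$ over a union of $q$ paths.
\end{itemize}

\subsection{Introductory example}\label{sec:example}

Let $Z$ be uniform on $\{1,\dots,p\}\times\{1,\dots,d\}$. Given $Z=(j,k)$, set
\begin{equation}\label{eq:scm}
X:=N_x\,\mb e_j,\qquad Y:=\tau^{jk}N_y\,\mb e_k,
\end{equation}
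where $N_x,N_y$ are independent standard normal scalars and $\tau\ge1$. There is no direct effect, and both regressions on $Z$ vanish. The normalised sum of the products $X_iY_i^\top$ converges to a multiple of $\mb G^\tau=(\tau^{jk}g_{jk})$.

Take $p=d=2$ and $\mb M=\mb v\mb w^\top$, and put $u_{jk}=\tau^{jk}v_jw_k$. Then $\Lambda_1(\mb G^\tau)$ is the maximum of $\langle\mb g,\mb u\rangle^2/\|\mb u\|^2$ over the cone
\[
u_{11}u_{22}=\tau\,u_{12}u_{21}.
\]
For $\tau=1$ this is the classical largest root, with mean $2+\pi/2\approx3.57$. As $\tau\to\infty$ the cone breaks into two hyperplanes, and the statistic tends to
\[
g_{11}^2+\max(g_{12}^2,g_{21}^2)+g_{22}^2=\Pi_1,
\]
with mean $3+2/\pi\approx3.64$. So the classical law is not the worst case, although every single projection is correctly studentised. With complex entries both means equal $7/2$. We will see that the small gap in the real case grows with the dimensions, while in the complex case no covariance ever exceeds the classical law.

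\subsection{Related work}

To our knowledge, no least favourable law for \eqref{eq:Lambda} was known for any $q<p$, either exactly or asymptotically. The closest work belongs to four areas.

\textbf{Response representations:} Besides \citet{durand}, \citet{wibisono} learn features of an outcome that maximise a treatment contrast. The studentisation we use is that of \citet{shah}, whose multivariate test takes a maximum over coordinates. Here the maximum is over all projections.

\textbf{Largest roots and robust tests:} For a separable real covariance, the largest root has the limits of the orthogonal ensemble \citep{johnstone}. Tube and Kac--Rice methods give tail estimates for related isotropic fields \citep{kuriki,azais}. For $p=1$ our statistic is equivalent to Hotelling's, which \citet{eaton} and \citet{pinelis} compared with $\chi^2_d$ under sign symmetry. Theorem~\ref{thm:real} is a counterpart of their results for Roy's statistic. The difference $\Lambda_p-\Lambda_q$ is the rank statistic of \citet{cragg}. Tractable null distributions for statistics of this kind typically rely on strong identification or on approximate separability \citep{gkm}.

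\textbf{Algebraic sets:} Bounds on tubes \citep{basu} and covering numbers \citep{zhang} apply to every covariance in \eqref{eq:Lambda}. They control the order of magnitude of $\Lambda_1$, but they do not reach the scale $\sqrt d$ on which the test is decided. Our Lemma~\ref{lem:tube} rests on the ``forbidden region'' of partial Bergman kernels \citep{shiffman,ross}. We combine it with the classical theory of products of minors \citep{drs,dep}.

\textbf{Last passage percolation:} \citet{johansson} showed that the passage time with exponential weights has the law of $L_1$, using the same counts of tableaux as our Lemma~\ref{lem:count}. In Theorem~\ref{thm:complex} his identity appears as a limiting case of equality. The degeneration of determinantal varieties to unions of lattice paths goes back to \citet{sturmfels}. Our lower bounds use known limit theorems for passage times \citep{baryshnikov,gtw,bodineau,benaych}. The new part is the upper bound over all covariances.

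\section{Learning Framework}

\subsection{Maximisation of a studentised statistic}

Let $\hat f$ and $\hat g$ be regressions of $X$ and $Y$ on $Z$, and form the residual products
\[
\mb A_i=\big(X_i-\hat f(Z_i)\big)\big(Y_i-\hat g(Z_i)\big)^\top\in\R^{p\times d},\qquad i=1,\dots,n.
\]
We consider
\begin{equation}\label{eq:stat}
\hat\Lambda_q=\sup_{\mb V\in\R^{p\times q},\ \mb W\in\R^{d\times q}}\
\frac{\big(\sum_i\langle\mb A_i,\mb V\mb W^\top\rangle\big)^2}{\sum_i\langle\mb A_i,\mb V\mb W^\top\rangle^2}.
\end{equation}
The learned representation is $\mb W^\top Y$. For $q=1$ the ratio is an increasing function of the squared GCM between $\mb v^\top X$ and $\mb w^\top Y$. For fixed $\mb V$, the maximum over $\mb W$ is found by a least squares regression of the constant $1$ on the entries of $\mb A_i^\top\mb V$, and likewise for fixed $\mb W$. One can therefore alternate between the two. Any optimiser returns a value of at most $\hat\Lambda_q$, so the level guarantees below hold whether or not it finds the global maximum.

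\subsection{Null models}\label{sec:null}

We call $(\mb A_1,\dots,\mb A_n)$ \emph{sign-symmetric} if its law is unchanged when any of the $\mb A_i$ change sign. The worst-case level of a threshold $t$ is
\[
\bar\alpha_q(t)=\sup P(\hat\Lambda_q>t),
\]
where the supremum is over all $n$ and all sign-symmetric sequences of real $p\times d$ matrices. This quantity controls the test in two settings.

In the first, the observations are i.i.d.\ and $X-f(Z)$ is symmetric given $Z$ for a known $f$, as in many randomised designs. Take $\hat f=f$, and let $\hat g$ be fitted to $(Y_i,Z_i)_{i\le n}$ by any method. Under $H_0$ the treatment residuals are independent and symmetric given $(Y_i,Z_i)_{i\le n}$, so the $\mb A_i$ are sign-symmetric. Nothing is assumed about $Y$ or the accuracy of $\hat g$, and the sample is not split.

In the second, both regressions are estimated and there is no symmetry. Suppose that $n^{-1/2}\sum_i\mb A_i$ converges in law to a centred Gaussian $\mb G$ with nonsingular covariance, and that $n^{-1}\sum_i\mb A_i\otimes\mb A_i$ converges in probability to that covariance. This is the usual regime of the GCM. The statistic is continuous in these two averages, so $\hat\Lambda_q$ converges in law to $\Lambda_q(\mb G)$, which has no atoms. Independent copies of $\mb G$ are sign-symmetric and give the same limit. Hence
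\begin{equation}\label{eq:gauss}
\lim_{n\to\infty}P(\hat\Lambda_q>t)=P(\Lambda_q(\mb G)>t)\le\bar\alpha_q(t).
\end{equation}

\section{Theoretical guarantees}

We begin with the complex case, from which the upper bounds for real data are derived. Sec.~\ref{sec:proofs} of the supplementary material contains the proofs.

\subsection{Complex data}

\begin{theorem}[Wishart domination]\label{thm:complex}
Let $\mb G$ be a centred complex Gaussian $p\times d$ matrix with arbitrary covariance. For all $t_1,\dots,t_p\ge0$,
\[
P\big(\Lambda_q(\mb G)\le t_q\text{ for all }q\big)\ \ge\ P\big(L_q\le t_q\text{ for all }q\big),
\]
with equality if the covariance is separable. In particular, $\Lambda_q(\mb G)\preceq L_q$ for every $q$.
\end{theorem}

The idea is as follows. After whitening, $\Lambda_q$ measures how close a random point is to a linear image of the matrices of rank at most $q$. A homogeneous polynomial that has low degree along every direction of this set is negligible near the set. If there are many such polynomials, much of the sphere must lie far from it. The number of these polynomials is invariant under linear maps, so it does not depend on the covariance. Counting them gives exactly the Wishart law.

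\subsection{Real data}

\begin{theorem}[Least favourable law]\label{thm:real}
Let $d\to\infty$.
\begin{enumerate}
\item If $p$ and $q$ are fixed and $P(S_q>x)<1/2$, then
\[
\bar\alpha_q\big(qd+\sqrt{2d}\,x\big)\longrightarrow P(S_q>x).
\]
\item If $p=\lfloor d^a\rfloor$ with $0<a<3/20$, and $F_2(y)>1/2$, then
\[
\bar\alpha_1\big(d+2\sqrt{2pd}+\sqrt{2d}\,p^{-1/6}y\big)\longrightarrow1-F_2(y).
\]
\end{enumerate}
The same limits hold if $\bar\alpha_q(t)$ is replaced by the supremum of $P(\Lambda_q(\mb G)>t)$ over all centred real Gaussian matrices.
\end{theorem}

The theorem follows from an upper and a lower bound, both non-asymptotic.

\begin{proposition}[Upper bound]\label{prop:upper}
If $P(S_q>x)<1/2$, then for every $\eta>0$,
\[
\bar\alpha_q\big(qd+\sqrt{2d}\,(x+\eta)\big)\le P(S_q>x)+\frac{C\,p^3\,(q\log 2d)^{5/2}}{\eta^2\sqrt d}.
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
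In the model \eqref{eq:scm}, $\liminf_{\tau\to\infty}\Lambda_q(\mb G^\tau)\ge\Pi_q$ almost surely. Consequently $\bar\alpha_q(t)\ge P(\Pi_q>t)$ for every $t$.
\end{proposition}

The worst case is therefore reached by i.i.d.\ data from a causal model without a direct effect. The unitary ensemble appears for the following reason. After maximising over $\mb W$, the statistic is close to a Gaussian process indexed by $\mb V$. Up to a factor $\sqrt2$, the same process arises from complex data, where Theorem~\ref{thm:complex} controls it.

\subsection{Testing for a direct effect}

Fix $p$, $q$ and $\alpha<1/2$, and let $P(S_q>x_\alpha)=\alpha$. By Theorem~\ref{thm:real}, the test that rejects when
\[
\hat\Lambda_q>qd+\sqrt{2d}\,x_\alpha
\]
has worst-case level tending to exactly $\alpha$. It needs no resampling and no estimate of the full covariance, and it allows $n<pd$. The classical critical value has no such guarantee.

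\begin{corollary}[Failure of the classical critical value]\label{cor:roy}
Fix $\alpha\in(0,1)$, and let $t_{\mathrm{Roy}}$ be the upper $\alpha$-quantile of $\Lambda_1$ for a separable real covariance. If $p=\lfloor d^a\rfloor$ with $0<a<3/7$, then $\bar\alpha_1(t_{\mathrm{Roy}})\to1$.
\end{corollary}

Finally, Theorem~\ref{thm:complex} yields an explicit critical value that is valid for every $n$, $p$ and $d$.

\begin{proposition}[Validity in all dimensions]\label{prop:all}
For sign-symmetric data and every nondecreasing convex $\psi:\R\to\R$,
\[
\E\,\psi(\hat\Lambda_q-qd)\le\E\,\psi\big(\pi(L_q-qd)\big).
\]
Let $P(L_q>t_\alpha)=\alpha$ and $e_\alpha=\E[L_q\mid L_q>t_\alpha]$. Then
\[
\bar\alpha_q\big(qd+\pi(e_\alpha-qd)\big)\le\alpha.
\]
For $\Lambda_q(\mb G)$ with $\mb G$ real Gaussian, both bounds hold with $2$ in place of $\pi$.
\end{proposition}

These bounds are conservative. Since $(L_q-qd)/\sqrt d$ converges in law to $S_q$, the asymptotically correct factor is the $\sqrt2$ of Theorem~\ref{thm:real}.

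\section{Numerical illustration}

For two treatments and one component, the limits have closed forms. With a separable real covariance, $(\Lambda_1-d)/\sqrt{2d}$ converges to $(N+\chi_2)/\sqrt2$, where $N$ is an independent standard normal variable. The least favourable limit is $S_1=(N+\chi_3)/\sqrt2$. The two distribution functions are
\[
\Phi(\sqrt2x)-\sqrt\pi\,\phi(x)\Phi(x)\qquad\text{and}\qquad\Phi(x)^2-x\phi(x)\Phi(x)-\phi(x)^2 .
\]
Evaluating them gives the following values.

\begin{center}
\begin{tabular}{cccc}
\toprule
Nominal level & Classical quantile & GUE quantile & Worst-case level of the classical quantile\\
\midrule
$0.05$ & $2.30$ & $2.55$ & $0.086$\\
$0.01$ & $2.92$ & $3.16$ & $0.020$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We have determined how much evidence for a direct effect a search over projections can create when nothing is known about the noise. For complex Gaussian data, no covariance is worse than the identity. For real data with a high-dimensional response, the worst case replaces the orthogonal ensemble by the unitary one.

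Two questions remain. We have not identified $\bar\alpha_q$ for fixed $d$, or for $p$ proportional to $d$. There it lies between the bounds of Propositions~\ref{prop:lower} and~\ref{prop:all}. Also, the exponent $3/20$ comes from our Gaussian approximation, and we do not expect it to be sharp.

\appendix
\section*{Supplementary Material}

\section{Proofs}\label{sec:proofs}

We first remove degenerate cases. Add $\sigma$ times an independent standard matrix to $\mb G$, or append to $\mb A_1,\dots,\mb A_n$ the $pd$ matrices $\pm\sigma\mb e_j\mb e_k^\top$ with independent random signs. As $\sigma\to0$, each ratio in \eqref{eq:Lambda} or \eqref{eq:stat} with a nonzero denominator converges to its original value. The lower limit of the perturbed statistic is thus at least the original statistic. By Fatou's lemma, it suffices to prove all upper bounds when $\mb G$ has nonsingular covariance, or when the $\mb A_i$ span $\R^{p\times d}$. In particular, the inequality in \eqref{eq:gauss} also holds for singular covariances.

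\subsection{Auxiliary lemmas}

Let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$ on $\C^N$, of dimension $h_m=\binom{m+N-1}{m}$. We say that $f$ has \emph{degree at most $j$ along $u$} if $s\mapsto f(y+su)$ has degree at most $j$ for every $y\in\C^N$.

Let $\mathcal V_1,\dots,\mathcal V_p$ be nonzero closed cones in $\C^N$, and let $r_1,\dots,r_p\ge0$. Define the linear space
\[
\mathcal F_m=\{f\in\mathcal H_m:\ f\text{ has degree at most }r_qm\text{ along every }u\in\mathcal V_q,\text{ for all }q\}.
\]
For a unit vector $z$, put $R_q(z)=\max\{|\langle z,u\rangle|^2:u\in\mathcal V_q,\ \|u\|=1\}$.

\begin{lemma}[From polynomials to probabilities]\label{lem:tube}
If $z$ is uniform on the unit sphere of $\C^N$, then
\[
P\big(R_q(z)\le r_q\text{ for all }q\big)\ \ge\ \limsup_{m\to\infty}\frac{\dim\mathcal F_m}{h_m}.
\]
\end{lemma}

\begin{proof}
Give $\mathcal H_m$ the inner product $\E[f(z)\overline{f'(z)}]$. For a subspace $\mathcal F$ with orthonormal basis $(f_i)$, let $\kappa_{\mathcal F}=\sum_i|f_i|^2$. This function does not depend on the basis, it increases with $\mathcal F$, and $\E\kappa_{\mathcal F}(z)=\dim\mathcal F$.

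Fix a unit vector $u$, and choose orthonormal coordinates with $z_1=\langle z,u\rangle$. The monomials $z^\gamma$ with $|\gamma|=m$ are orthogonal, and $\E|z^\gamma|^2=\gamma!/(m!\,h_m)$. The polynomials of degree at most $j$ along $u$ are spanned by the monomials with $\gamma_1\le j$. For this subspace, the multinomial theorem gives
\[
\kappa(z)=h_m\sum_{\gamma_1\le j}\frac{m!}{\gamma!}\,|z^\gamma|^2=h_m\,P\big(\mathrm{Bin}(m,|\langle z,u\rangle|^2)\le j\big)
\]
at each fixed unit vector $z$.

If $u\in\mathcal V_q$ and $j=r_qm$, this subspace contains $\mathcal F_m$. Given $z$ and $q$, choose $u$ to attain $R_q(z)$. We obtain the pointwise bound
\[
\frac{\kappa_{\mathcal F_m}(z)}{h_m}\le\min_q\,P\big(\mathrm{Bin}(m,R_q(z))\le r_qm\big).
\]
The right side is at most $1$. By the law of large numbers, it tends to $0$ whenever $R_q(z)>r_q$ for some $q$. Now integrate over $z$ and apply dominated convergence on that set.
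\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $N=pd$, let $\mathcal T$ be any invertible linear map of $\C^{p\times d}$, and let $\mathcal V_q=\mathcal T\{\mb M:\rank\mb M\le q\}$. Then
\[
\liminf_{m\to\infty}\frac{\dim\mathcal F_m}{h_m}\ \ge\ P\big(L_q/L_p\le r_q\text{ for all }q\big).
\]
\end{lemma}

\begin{proof}
The degree of $f$ along $\mathcal T\mb M$ equals the degree of $f\circ\mathcal T$ along $\mb M$. Hence $\dim\mathcal F_m$ does not depend on $\mathcal T$, and we take $\mathcal T$ to be the identity.

We use the standard basis theorem \citep{drs,dep}. Let $\nu=(\nu_1\ge\dots\ge\nu_p\ge0)$ be a partition of $m$. Take two semistandard tableaux of shape $\nu$, with entries in $\{1,\dots,p\}$ and $\{1,\dots,d\}$ respectively. Each column of the shape defines a minor of a $p\times d$ matrix, with row indices read from the first tableau and column indices from the second. Multiply these minors over the columns. The theorem states that the resulting products, over all $\nu$ and all pairs of tableaux, form a basis of $\mathcal H_m$.

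If $\rank\mb M\le q$, a $k\times k$ minor has degree at most $\min(k,q)$ along $\mb M$. Indeed, in its multilinear expansion at $\mb y+s\mb M$, every term with more than $q$ columns from $\mb M$ vanishes. If the columns of $\nu$ have lengths $k_1,k_2,\dots$, a basis element of shape $\nu$ therefore has degree at most
\[
\sum_c\min(k_c,q)=\nu_1+\dots+\nu_q
\]
along $\mb M$. Let $\nu$ now be the shape of a uniformly chosen basis element. Then
\begin{equation}\label{eq:shape}
\frac{\dim\mathcal F_m}{h_m}\ge P\big(\nu_1+\dots+\nu_q\le r_qm\text{ for all }q\big).
\end{equation}

Put $l_j=\nu_j+p-j$. By Weyl's dimension formula, the number of pairs of tableaux of shape $\nu$ is a constant depending on $(p,d)$ times
\[
\prod_{1\le j<k\le p}(l_j-l_k)^2\ \prod_{j=1}^p\frac{(l_j+d-p)!}{l_j!}.
\]
This is a polynomial in $\nu$ whose homogeneous part of top degree is
\[
\omega(\nu)=\prod_{j<k}(\nu_j-\nu_k)^2\prod_j\nu_j^{d-p}.
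\]
By convergence of Riemann sums, $\nu/m$ converges in law to the density proportional to $\omega$ on the ordered simplex.

The eigenvalues $\lambda$ of the complex Wishart matrix have density proportional to $\omega(\lambda)e^{-\sum_j\lambda_j}$ \citep{james}. So the limit is the law of $\lambda/\sum_j\lambda_j$. For $q<p$, the boundary of the $q$th constraint has limiting probability zero. For $q=p$ the constraint reads $1\le r_p$, both in \eqref{eq:shape} and in the limit. The right side of \eqref{eq:shape} therefore converges to the stated probability.
\end{proof}

\subsection{Wishart domination}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Write $\mb G=\mathcal T\mb g$, where $\mathcal T$ is the positive definite square root of the covariance and $\mb g$ is standard. Then $\langle\mb G,\mb M\rangle=\langle\mb g,\mathcal T\mb M\rangle$ has variance $\|\mathcal T\mb M\|^2$. With the cones of Lemma~\ref{lem:count},
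\[
\Lambda_q(\mb G)=\|\mb g\|^2R_q(z),\qquad z=\mb g/\|\mb g\|.
\]
The direction $z$ is uniform and independent of $\|\mb g\|^2=L_p$. The ratios $L_q/L_p$ are also functions of $z$. Condition on $\|\mb g\|^2=s$, apply Lemmas~\ref{lem:tube} and~\ref{lem:count} with $r_q=t_q/s$, and integrate over $s$. Equality for separable covariances was noted after \eqref{eq:Lambda}.
\end{proof}

\subsection{From complex to real data}

By sign symmetry and conditioning, we may assume that the data are $(\eps_i\mb A_i)_{i\le n}$, where $\eps$ is uniform on $\{-1,1\}^n$ and the $\mb A_i$ are fixed and span $\R^{p\times d}$. The map $\mathcal A(\mb M)=(\langle\mb A_i,\mb M\rangle)_{i\le n}$ on $\R^{p\times d}$ is then injective. Let $\mb P_*$ be the orthogonal projection onto its range, which has dimension $pd$.

For $\mb V\in\R^{p\times q}$ of rank $q$, let $\mb P_{\mb V}$ be the orthogonal projection onto $\{\mathcal A(\mb V\mb W^\top):\mb W\in\R^{d\times q}\}$. This space has dimension $qd$ and lies in the range of $\mb P_*$. Maximising over $\mb W$ gives
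\begin{equation}\label{eq:proj}
\hat\Lambda_q-qd=\sup_{\mb V}\,\tr\big[\mb P_{\mb V}(\eps\eps^\top-\mb I)\big].
\end{equation}
Let $\boldsymbol\Xi$ be a symmetric $n\times n$ matrix with independent centred Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ above it.

\begin{lemma}[Transfer]\label{lem:transfer}
If $\zeta_1,\dots,\zeta_k$ are independent standard complex Gaussian vectors in $\C^n$, then
\[
\sup_{\mb V}\sum_{s=1}^k\|\mb P_{\mb V}\zeta_s\|^2\preceq L_q^{p,kd}.
\]
Moreover, $\sup_{\mb V}\tr(\mb P_{\mb V}\boldsymbol\Xi)\preceq\sqrt{2d}\,S_q$.
\end{lemma}

\begin{proof}
Let $\mb G=[\mb G_1\cdots\mb G_k]\in\C^{p\times kd}$, where $\mb G_s=\sum_i\zeta_{si}\mb A_i$. In \eqref{eq:Lambda} take $\mb M=\mb V[\mb W_1^\top\cdots\mb W_k^\top]$, with $\mb V$ real and the $\mb W_s$ complex. The ratio equals $|\sum_s\langle\zeta_s,u_s\rangle|^2/\sum_s\|u_s\|^2$, where each $u_s$ ranges freely over the complexified range of $\mb P_{\mb V}$. Its supremum over the $u_s$ is $\sum_s\|\mb P_{\mb V}\zeta_s\|^2$. Theorem~\ref{thm:complex} gives the first claim.

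Subtract $kqd$ from both sides, divide by $\sqrt k$, and let $k\to\infty$. The left side is a continuous function of $k^{-1/2}\sum_s(\operatorname{Re}\zeta_s\zeta_s^*-\mb I)$, which converges in law to $\boldsymbol\Xi/\sqrt2$. On the right, $(\mb g\mb g^*-kd\,\mb I)/\sqrt{kd}$ converges in law to a GUE matrix, so the limit is $\sqrt d\,S_q$. Stochastic order is preserved under weak limits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $\zeta$ be a standard complex Gaussian vector, and take $\eps_i=\operatorname{sign}\operatorname{Re}\zeta_i$. Then $\E[\zeta_i\mid\eps]=\eps_i/\sqrt\pi$ and $\E[|\zeta_i|^2\mid\eps]=1$. Hence $\eps\eps^\top-\mb I=\pi\,\E[\zeta\zeta^*-\mb I\mid\eps]$, and \eqref{eq:proj} gives
\[
\hat\Lambda_q-qd\le\pi\,\E\Big[\sup_{\mb V}\|\mb P_{\mb V}\zeta\|^2-qd\ \Big|\ \eps\Big].
\]
Jensen's inequality and Lemma~\ref{lem:transfer} with $k=1$ prove the first claim. Markov's inequality with $\psi(y)=(y-\pi(t_\alpha-qd))_+$ then bounds the level by $\E(L_q-t_\alpha)_+/(e_\alpha-t_\alpha)=\alpha$.

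A real Gaussian matrix can be written as $\sum_ig_i\mb A_i$ with $g$ standard, and \eqref{eq:proj} holds for $\Lambda_q(\mb G)$ with $g$ in place of $\eps$. Taking $g=\sqrt2\operatorname{Re}\zeta$ gives $gg^\top-\mb I=2\,\E[\zeta\zeta^*-\mb I\mid g]$, and the same argument applies.
\end{proof}

\subsection{Gaussian approximation}

To replace $\eps\eps^\top-\mb I$ by $\boldsymbol\Xi$ in \eqref{eq:proj}, we need a discretisation that is uniform in the $\mb A_i$. We obtain it from a standard rank argument \citep[see, e.g.,][]{alon}.

\begin{lemma}[A uniform net]\label{lem:net}
The set $\{\mb P_{\mb V}\}$ contains a $1/(pd)$-net in operator norm whose size $K$ satisfies $\log K\le Cpq\log2d$.
\end{lemma}

\begin{proof}
Let $\mb D_{\mb V}$ be the $n\times qd$ matrix of the map $\mb W\mapsto\mathcal A(\mb V\mb W^\top)$. It is linear in $\mb V$. Put
\[
c(\mb V,\mb V')=\frac{\det(\mb D_{\mb V}^\top\mb D_{\mb V'})}{\sqrt{\det(\mb D_{\mb V}^\top\mb D_{\mb V})\det(\mb D_{\mb V'}^\top\mb D_{\mb V'})}}.
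\]
Then $|c|$ is the product of the cosines of the principal angles between the two ranges. Thus $c^2\le1-\|\mb P_{\mb V}-\mb P_{\mb V'}\|_{op}^2$.

Suppose $\mb V_1,\dots,\mb V_K$, with $K\ge2$, give projections at pairwise distances of at least $1/(pd)$. Let $m=\lceil2(pd)^2\log K\rceil$. The matrix with entries $c(\mb V_a,\mb V_b)^m$ has unit diagonal, and its other entries are at most $1/K$ in absolute value. It is therefore invertible.

After rescaling the rows, each column consists of the values at $\mb V_1,\dots,\mb V_K$ of a polynomial of degree $mqd$ in $pq$ variables. Hence $K\le(mqd+1)^{pq}$. This gives $\log K\le pq\log(Cd^6\log K)$, and so $\log K\le Cpq\log2d$. A maximal separated set is a net.
\end{proof}

The matrix $\eps\eps^\top-\mb I$ has zero diagonal, whereas $\boldsymbol\Xi$ does not. The next lemma handles this difference, and it is the reason for the restriction to levels below $1/2$.

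\begin{lemma}[Removing Gaussian noise]\label{lem:ehrhard}
For independent centred Gaussian vectors $\xi,\xi'\in\R^K$ and any $t$,
\[
\min\Big\{\tfrac12,\ P\big(\max_a\xi_a>t\big)\Big\}\le P\big(\max_a(\xi_a+\xi_a')\ge t\big).
\]
\end{lemma}

\begin{proof}
First let $\xi$ be nondegenerate. The inequality of \citet{ehrhard} states that $B\mapsto\Phi^{-1}(P(\xi\in B))$ is concave under Minkowski combinations of convex sets. So the finite function $h(y)=\Phi^{-1}(P(\max_a(\xi_a+y_a)\le t))$ is concave, and $h(y)\le h(0)+b^\top y$ for some $b$. Therefore
\[
P\big(\max_a(\xi_a+\xi'_a)\le t\big)\le\E\,\Phi\big(h(0)+b^\top\xi'\big)
=\Phi\bigg(\frac{h(0)}{\sqrt{1+\operatorname{Var}(b^\top\xi')}}\bigg)\le\max\big\{\tfrac12,\Phi(h(0))\big\}.
\]
Take complements. For degenerate $\xi$, add independent isotropic noise and let its variance tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
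We combine a smooth maximum with Gaussian interpolation, as in \citet{cck} and \citet{koike}. Let $\mb P_1,\dots,\mb P_K$ be the net of Lemma~\ref{lem:net}. Put
\[
\ell=1+\log K,\qquad t_0=\sqrt{2d}\,x,\qquad\delta=\sqrt{2d}\,\eta/3.
\]
Let $\mb B_a$ be $\mb P_a$ with its diagonal set to zero. Then $\|\mb B_a\|_{op}\le1$ and $\|\mb B_a\|_F^2\le qd$. Define
\[
U_a=\eps^\top\mb B_a\eps,\qquad\xi_a=\tr(\mb B_a\boldsymbol\Xi),
\]
with $\boldsymbol\Xi$ independent of $\eps$. Note that $\E\xi_a\xi_b=2\tr(\mb B_a\mb B_b)$.

\emph{Step 1: the Gaussian maximum.} The variable $\tr(\mb P_a\boldsymbol\Xi)$ is the sum of $\xi_a$ and a linear function of the diagonal of $\boldsymbol\Xi$, which is independent of $\xi$. The law of $S_q$ has no atoms, and $P(S_q>x)<1/2$. Lemmas~\ref{lem:transfer} and~\ref{lem:ehrhard} therefore give
\begin{equation}\label{eq:step1}
P\big(\max_a\xi_a>t_0\big)\le P(S_q>x).
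\end{equation}

\emph{Step 2: discretisation.} By \eqref{eq:proj}, $\hat\Lambda_q-qd\le\max_aU_a+\|\mb P_*\eps\|^2/(pd)$. Since $\E\|\mb P_*\eps\|^4\le(pd)^2+2pd$, Markov's inequality gives
\begin{equation}\label{eq:step2}
P(\hat\Lambda_q-qd>t_0+3\delta)\le P\big(\max_aU_a>t_0+2\delta\big)+3/\delta^2.
\end{equation}

\emph{Step 3: smoothing.} Let $\beta=\ell/\delta$ and $F(y)=\beta^{-1}\log\sum_ae^{\beta y_a}$. Then $\max_a y_a\le F(y)\le\max_a y_a+\delta$. Write $\|\nabla^kF\|_1$ for the sum of the absolute values of all partial derivatives of order $k$. These derivatives are $\beta^{k-1}$ times joint cumulants of the indicators of a random index, so $\|\nabla^kF\|_1\le C\beta^{k-1}$ for $1\le k\le4$.

Let $\chi$ increase smoothly from $0$ at $t_0+\delta$ to $1$ at $t_0+2\delta$, with $|\chi^{(k)}|\le C\delta^{-k}$. Then $f=\chi\circ F$ satisfies
\begin{equation}\label{eq:step3}
\mb 1\{\max_a y_a>t_0+2\delta\}\le f(y)\le\mb 1\{\max_a y_a>t_0\},\qquad\|\nabla^kf\|_1\le C\ell^{k-1}\delta^{-k}\quad(1\le k\le4).
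\end{equation}

\emph{Step 4: interpolation.} Let $\Gamma_t=\sqrt t\,U+\sqrt{1-t}\,\xi$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E f(\Gamma_t)=\frac1{2\sqrt t}\,\E\langle U,\nabla f(\Gamma_t)\rangle-\sum_{a,b}\tr(\mb B_a\mb B_b)\,\E\,\partial_{ab}f(\Gamma_t).
\]
Write $U=\sum_i\Delta_i$, where $\Delta_{ia}=\eps_i(\mb B_a\eps)_i$. Flipping $\eps_i$ sends $U$ to $U-4\Delta_i$ and $\Delta_i$ to $-\Delta_i$. Hence $\varphi_i(s)=\E f(\Gamma_t-s\Delta_i)$ satisfies $\varphi_i(s)=\varphi_i(4\sqrt t-s)$. By this symmetry and the trapezoidal rule,
\[
\frac1{2\sqrt t}\,\E\langle\Delta_i,\nabla f(\Gamma_t)\rangle=-\frac{\varphi_i'(0)}{2\sqrt t}=\frac1{4\sqrt t}\int_0^{4\sqrt t}\varphi_i''(s)\,ds=\varphi_i''(0)+O\big(\|\varphi_i^{(4)}\|_\infty\big).
\]
Now sum over $i$, and use $\sum_i\Delta_{ia}\Delta_{ib}=\eps^\top\mb B_a\mb B_b\eps$ together with \eqref{eq:step3}. This yields
\[
|\E f(U)-\E f(\xi)|\le\frac{C\ell}{\delta^2}\,\E\max_{a,b}\big|\eps^\top\mb B_a\mb B_b\eps-\tr(\mb B_a\mb B_b)\big|+\frac{C\ell^3}{\delta^4}\sum_i\E\max_a\Delta_{ia}^4 .
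\]

\emph{Step 5: the two error terms.} The Hanson--Wright inequality \citep{rv} states that
\[
P\big(|\eps^\top\mb B\eps-\tr\mb B|>u\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{u^2}{\|\mb B\|_F^2},\frac{u}{\|\mb B\|_{op}}\Big\}\Big).
\]
Apply it to $\mb B_a\mb B_b$ and take a union bound. The first expectation is then at most $C(\sqrt{qd\ell}+\ell)$.

Next put $\theta_i=(\mb P_*)_{ii}\le1$. The variable $(\mb B_a\eps)_i$ is sub-Gaussian with variance proxy $\sum_j(\mb B_a)_{ij}^2\le(\mb P_a)_{ii}\le\theta_i$. So $\E\max_a\Delta_{ia}^4\le C\theta_i^2\ell^2$, and $\sum_i\theta_i^2\le pd$. With $\rho=\eta^{-2}\sqrt{p\ell^5/d}$, we obtain
\[
|\E f(U)-\E f(\xi)|+3/\delta^2\le C(\rho+\rho^2).
\]
By \eqref{eq:step1}--\eqref{eq:step3}, the probability on the left of \eqref{eq:step2} is at most $P(S_q>x)+C(\rho+\rho^2)$. We may assume $\rho\le1$, since otherwise the claim is trivial. Substituting $\ell\le Cpq\log2d$ gives the stated bound, which depends on neither $n$ nor the $\mb A_i$.
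\end{proof}

\subsection{Last passage percolation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a path and nonzero numbers $c_{jk}$ on its cells. Each step of the path enters a new row or a new column. Starting from $v_1=1$, we can therefore solve $\tau^{jk}v_jw_k=c_{jk}$ along the path. Every $v_j$ and $w_k$ is then a constant times an integer power of $\tau$. On the whole grid, $\tau^{jk}v_jw_k$ is a constant times $\tau^{-e_{jk}}$, where $e_{jk}=a_j+b_k-jk$ for some integers $a_j,b_k$, and $e_{jk}=0$ on the path.

Let $j_k$ be the row in which the path steps from column $k-1$ to column $k$. Both cells of this step have exponent zero, so $b_k-b_{k-1}=j_k$. Thus, for every row $j$,
\[
e_{jk}-e_{j,k-1}=j_k-j.
\]
In row $j$, this difference is negative until the path is reached and positive after it has been left. Hence $e_{jk}\ge1$ off the path. As $\tau\to\infty$, the matrix $(\tau^{jk}v_jw_k)$ converges to $c_{jk}$ on the path and to zero elsewhere.

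Now take $q$ paths whose union attains $\Pi_q$. Almost surely no $g_{jk}$ is zero. Apply the construction to each path, with $c_{jk}$ equal to $g_{jk}$ divided by the number of these paths through $(j,k)$. Let $\mb M$ be the sum of the $q$ resulting rank-one matrices. Then $\mb u=(\tau^{jk}M_{jk})$ converges to the restriction of $\mb g$ to the union, and
\[
\Lambda_q(\mb G^\tau)\ge\langle\mb g,\mb u\rangle^2/\|\mb u\|^2\longrightarrow\Pi_q.
\]
The bound on $\bar\alpha_q$ follows from \eqref{eq:gauss} and Fatou's lemma.
\end{proof}

\subsection{The least favourable law}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By Proposition~\ref{prop:lower} and \eqref{eq:gauss},
\[
P(\Pi_q>t)\le\sup_{\mb G}P(\Lambda_q(\mb G)>t)\le\bar\alpha_q(t).
\]
It suffices to bound the last term from above and the first from below.

\emph{Part 1.} Apply Proposition~\ref{prop:upper} at $x-\eta$, with $\eta$ so small that $P(S_q>x-\eta)<1/2$. Letting $d\to\infty$ and then $\eta\to0$ gives the upper bound.

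For the lower bound, note that the graph of a nondecreasing map $\{1,\dots,d\}\to\{1,\dots,p\}$ lies in a path. Hence
\[
\frac{\Pi_q-qd}{\sqrt{2d}}\ge\max_{r_1<\dots<r_q}\ \sum_{s=1}^q\sum_{k=1}^d\frac{g_{r_s(k),k}^2-1}{\sqrt{2d}},
\]
where the maximum is over nondecreasing maps that are strictly ordered at every $k$. The right side is a functional of the $p$ partial-sum processes of the rows, and it is Lipschitz in the uniform norm. By Donsker's theorem, it converges in law to
\[
\sup_{r_1<\dots<r_q}\ \sum_{s=1}^q\int_0^1dB_{r_s(t)}(t).
\]
Here $B_1,\dots,B_p$ are independent standard Brownian motions, and the $r_s:[0,1]\to\{1,\dots,p\}$ are nondecreasing. This variable has the law of $S_q$. For $q=1$ that is the theorem of \citet{baryshnikov} and \citet{gtw}; for general $q$ see \citet{benaych}.

\emph{Part 2.} Apply Proposition~\ref{prop:upper} with $\eta=\eta_0p^{-1/6}$ and $x=2\sqrt p+(y-\eta_0)p^{-1/6}$, where $F_2(y-\eta_0)>1/2$. The error term is of order $p^{10/3}(\log d)^{5/2}/\sqrt d$, which tends to zero because $a<3/20$. The main term tends to $1-F_2(y-\eta_0)$. Letting $\eta_0\to0$ gives the upper bound.

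For the lower bound we use Theorem~1 of \citet{bodineau}. It concerns i.i.d.\ weights with mean $\mu$, variance $\sigma^2$ and all moments finite. For $a<3/7$, it states that the passage time $T$ of a $\lfloor d^a\rfloor\times(d+1)$ grid satisfies
\[
\frac{T-\mu d-2\sigma d^{(1+a)/2}}{\sigma d^{1/2-a/6}}\ \Longrightarrow\ F_2 .
\]
Our weights have $\mu=1$ and $\sigma^2=2$. Deleting one column changes $T$ by $O_P(p)$, which is negligible on this scale, as is replacing $d^a$ by $p$. Therefore
\begin{equation}\label{eq:bm}
\frac{\Pi_1-d-2\sqrt{2pd}}{\sqrt{2d}\,p^{-1/6}}\ \Longrightarrow\ F_2,
\end{equation}
which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roy}]
The norm of a standard real $p\times d$ matrix exceeds $\sqrt d+\sqrt p+u$ with probability at most $e^{-u^2/2}$. Hence $t_{\mathrm{Roy}}\le d+(2+o(1))\sqrt{pd}$. By \eqref{eq:bm}, which holds for all $a<3/7$, we have $\Pi_1=d+(2\sqrt2+o_P(1))\sqrt{pd}$. Proposition~\ref{prop:lower} now gives $\bar\alpha_1(t_{\mathrm{Roy}})\ge P(\Pi_1>t_{\mathrm{Roy}})\to1$.
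\end{proof}

\end{document}
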